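# Deterring Small Speculators by Lottery: When a Negligible Change to the Exit Rule Prevents Forks in Large DAOs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a decentralized autonomous organization (DAO) can prevent speculative forks while leaving its members' exit right essentially intact. Shares are sold in repeated auctions, and each speculator bids for one share and observes earlier speculators' wins. The answer depends on a fictitious buyer who bids in every auction but forfeits the shares he holds below the forking threshold. Consider large DAOs with a horizon proportional to their size. Suppose that discounted redemption values are bounded away from zero and infinity, unaffected by bids, and nonincreasing in conditional expectation. Then a negligible, bid-independent amendment of the exit rule can make forks vanishingly unlikely if and only if this buyer's profit is negligible relative to the DAO's size. In that case a public lottery on the threshold works in every equilibrium. When bids affect redemption values, we obtain one necessary and one sufficient condition. Under pro-rata redemption with threshold share $\kappa$, patient speculators and a long enough horizon, the two meet as the number of bidders grows. The critical initial treasury per share is then $1+e\kappa/(1-\kappa)^2$ times the highest possible valuation. Below it, even an otherwise certain fork is prevented with high probability by a clause that is almost never triggered.

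## 1 Introduction

A decentralized autonomous organization (DAO) places a common treasury under the control of its members' votes. To keep a majority from taking that treasury, a DAO may let any sufficiently large group leave with its share, which is called a fork. The same right invites outsiders to buy shares only in order to fork. Eschenbaum and Greber in [1] model this problem for the Nouns DAO, which auctions one share (a "noun") per day and lost about \$27 million to a fork in September 2023. The remedies they examine make exit harder or less valuable: higher thresholds, taxes, delays, a commitment to spend down the treasury, or a cap on each noun's claim. All of these also constrain the members.

In this paper, we ask when such a sacrifice is necessary. We keep the speculators ("arbitrageurs") of [1], who arrive one per auction, bid for one noun each, and know how many nouns earlier arbitrageurs hold. We allow general demand dynamics and study all subgame-perfect equilibria. The DAO cannot tell arbitrageurs from regular members ("nouners"), but it can randomize its exit rule in public.

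Our results compare the arbitrageurs with a single fictitious buyer, the *whale*, who bids in every auction but can never redeem the nouns he holds below the threshold. Under any bid-independent randomization, the arbitrageurs fork no later than the whale first redeems. Conversely, if the whale cannot profit, adding a small random walk to the threshold makes forks in a large DAO vanishingly unlikely. This characterizes what negligible amendments can achieve when discounted redemption values form a supermartingale unaffected by bids. Otherwise the two statements apply to a lower and an upper bound on these values.

For the pro-rata game of [1] we make both conditions explicit. Take a threshold of 20%, patient arbitrageurs, many nouners per auction and a long enough horizon. In a large DAO, a fork is certain once the initial treasury per noun exceeds 1.25 times the highest possible valuation. Up to about 1.85 times that valuation, a lottery that almost never changes the threshold drives the fork probability to zero. Above this level, the fork probability tends to one under every negligible bid-independent amendment.

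Our work belongs to the literature on auctions with speculators, such as Garratt and Tröger [2], and on the security of DAO treasuries, surveyed by Feichtinger et al. in [3]. Strnad in [4] addresses treasury raids by auctioning control. The arbitrageurs' problem resembles all-or-nothing crowdfunding, where Alaei, Malekian and Mostagir [5] and Ellman and Fabi [6] show how doubts about later contributors discourage earlier ones. We determine how far a designer can push this effect.

The idea that small perturbations select among outcomes of coordination games is well established. Frankel and Pauzner [7] and Burdzy, Frankel and Pauzner [8] obtain selection through public shocks. Kajii and Morris [9] show that unlikely events can overturn an equilibrium of a static game. Ui [10] proves that potential maximizers are robust to such events, and Oyama and Takahashi [11] give a converse in terms of monotone potentials. Our theorem is a counterpart for a sequential game with public information, with the whale's profit in the role of the potential. Technically, the closest work is by Cecchin and Delarue [12], who show for potential mean field games that vanishing common noise selects the gradient of the value of a control problem. Our upper bound is a discrete argument in that spirit, while our lower bound holds exactly, in the finite game, for every exogenous public noise. Koh, Sanguanmoo and Uzui [13] also steer coordination with public signals, but their designer observes and responds to aggregate play.

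Section 2 presents the model and Section 3 introduces the whale. Section 4 contains the main results. Section 5 treats exact deterrence and an infinite horizon, and Section 6 concludes. The appendix contains the proofs.

## 2 Model Setup

There are initially $N$ nouns, all held by nouners, and a treasury $S_0$. In each period $t=1,\dots,T$ one new noun is sold in an English auction. A shock $\omega_t$ is drawn from a distribution that depends only on earlier shocks. We call a process *exogenous* if its value at $t$ is a function of $\omega_1,\dots,\omega_t$, and write $\mathbb E_t$ for the expectation given these shocks.

Nouners bid up to their valuations and do not fork. The two highest valuations are exogenous and satisfy $\bar v\ge v_t\ge v'_t\ge0$. Given the past, the distribution of $v_t$ is either atomless or finitely supported, so that optimal bids exist.

One new arbitrageur takes part in each auction. Before seeing $\omega_t$, she chooses a maximum bid $b_t\in[0,\bar v+1]$. If $b_t>v_t$, she wins and the price is $p_t=v_t$. Otherwise a nouner wins at $p_t=\max\{v'_t,b_t\}$. The price is paid into the treasury, whose value at the end of the period is $S_t$. Past shocks, prices and arbitrageur wins are known to later arbitrageurs. As usual in an English auction, a winning arbitrageur's maximum bid is not revealed.

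Let $A_t$ be the number of arbitrageur wins so far, with $A_0=0$. The *threshold* $K_t\ge1$ is an exogenous integer process. A fork occurs at the first date $\tau$ with $A_\tau\ge K_\tau$. Each noun held by an arbitrageur is then redeemed for a share $\alpha_\tau$ of the treasury, and the game ends. Without a fork, these nouns pay nothing. No threshold applies at date 0, so conditions of the form $h<K_0$ are understood to hold.

With discount factor $\delta\in(0,1]$, we express the cost of winning and the *payout* in date-0 money:
$$c_t=\delta^tv_t,\qquad R_t=\delta^t\alpha_tS_t\in[0,R_{\max}].$$
The payout may depend on all shocks and prices so far, which accommodates taxes, delays and spending. The pro-rata game of [1] has $K_t=\lceil\kappa(N+t)\rceil$, $\alpha_t=1/(N+t)$ and $S_t=S_0+\sum_{s\le t}p_s$.

An equilibrium is a subgame-perfect equilibrium, possibly mixed. At a history ending with period $t$, let $W_t$ be the conditional expectation of $R_\tau\mathbf 1\{\text{fork}\}$. This is the value of a noun to an arbitrageur.

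Payouts are exogenous, for example, if the DAO spends its auction income as it arrives. They are also exogenous if competition among nouners makes $v_t=v'_t$, since prices then do not depend on the arbitrageur's bid.

An *amendment* adds public draws to the shocks, generated from the shocks so far and fresh randomness. It replaces $K_t$ by an exogenous threshold $K'_t\ge1$, and $R_t$ by $(1-\gamma_t)R_t$ for an exogenous tax $\gamma_t\in[0,1]$. Thus it does not respond to arbitrageurs' bids, although it may use all prices when $v_t=v'_t$. Along a sequence of DAOs with $N\to\infty$, an amendment is *negligible* if
$$\frac1N\max_{t\le T}|K'_t-K_t|\to0\quad\text{and}\quad\max_{t\le T}\gamma_t\to0\qquad\text{in probability.}$$

## 3 Preliminaries

We first consider a single auction. Suppose that winning in period $t$ is worth $X$, a bounded function of that period's shock. The best attainable surplus is
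$$\Gamma_t(X)=\max_b\ \mathbb E_{t-1}\big[(X-c_t)\mathbf 1\{v_t<b\}\big],$$
and we call a maximizer *optimal for $X$*. In equilibrium, an arbitrageur's bid is optimal for the value that $W_t$ takes if she wins.

**Lemma 1.** *(Bidding): If $X\le X'$, then $\Gamma_t(X)\le\Gamma_t(X')$. Moreover:*

*(i) every bid that is optimal for $X$ is at most the largest bid that is optimal for $X'$;*

*(ii) if $b$ has the smallest winning probability among the bids optimal for $X$, then every bid optimal for $X'$ almost surely wins whenever $b$ does.*

*Proof.* See the appendix.

We now define the whale's problem for exogenous thresholds $K_t$ and exogenous payouts $r_t\in[0,R_{\max}]$. The whale starts with $a$ free nouns and takes the arbitrageur's place in every auction. Whenever he holds $h\ge K_t$ nouns after an auction, he must redeem exactly $h-K_t+1$ of them at $r_t$ each, and he continues with $K_t-1$. The nouns he holds at the end are worthless. His maximal expected profit is $\Phi(a;K,r)$. In this auxiliary problem, holdings may be any integers and thresholds may be any integers bounded below.

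Let $\Phi_t(h)$ be his value when he holds $h$ nouns just before the redemption at $t$. Let $U_t(h)=\Phi_t(h)-\Phi_t(h-1)$ be his marginal value of a noun.

**Lemma 2.** *(Whale):*

*(i) If $h\ge K_t$, then $U_t(h)=r_t$. If $h<K_t$, then $U_t(h)=0$ for $t=T$, and for $t<T$*
$$U_t(h)=\mathbb E_t\,U_{t+1}(h)+\Gamma_{t+1}\big(U_{t+1}(h+1)\big)-\Gamma_{t+1}\big(U_{t+1}(h)\big).\tag{1}$$
*On entering auction $t$ with $h$ nouns, his best bids are those optimal for $U_t(h+1)$.*

*(ii) If $r$ is a supermartingale, then $\Phi(a;K,r)$ is nondecreasing in $a$, and*
$$|\Phi(a;K',r)-\Phi(a;K,r)|\le R_{\max}\,\mathbb E\max_{t\le T}|K'_t-K_t|.$$

*Proof.* See the appendix.

Lemma 2(ii) says that the whale's profit hardly reacts to a small or unlikely change of the threshold. As we will see, the equilibrium of the game can react very strongly.

## 4 Main Results

Our first result limits what any randomization can achieve.

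**Proposition 1.** *(Unavoidable Forks): Let $r$ be exogenous with $0\le r_t\le R_t$ at every history. Let the whale start with no nouns and always use a best bid with the smallest winning probability. In every equilibrium, $W_t\ge U_t(A_t)$ at every history, and almost surely a fork occurs no later than the whale's first redemption. In particular,*
$$\Pr[\text{fork}]\ge\frac{\Phi(0;K,r)}{R_{\max}T}.$$

*Proof.* See the appendix.

Proposition 1 places no restriction on the distribution of the exogenous threshold or on how public news about it arrives. We next give a lottery that asymptotically matches this bound.

**Mechanism 1.** *(Threshold lottery):* Fix integers $\sigma\ge1$ and $d$. After auction $t$, publicly draw $\zeta_t$ uniformly from $\{-\sigma,\dots,\sigma\}$, independently of everything else. With $Z_t=\zeta_1+\dots+\zeta_t$, use the threshold
$$K'_t=K_t+(Z_t-d)^+.$$

Mechanism 1 leaves payouts and spending unchanged, treats all nouns alike, and cannot be influenced by bidders. For $d\ge0$, the maximal Hoeffding inequality shows that it ever changes the threshold with probability at most
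$$\exp\big(-d^2/(2\sigma^2T)\big).\tag{2}$$

**Proposition 2.** *(Deterrence): Let $\bar r$ be an exogenous supermartingale of the original game with $R_t\le\bar r_t\le R_{\max}$ at every history. Under Mechanism 1, in every equilibrium and for every integer $L\ge1$,*
$$\mathbb E\big[R_\tau\mathbf 1\{\text{fork}\}\big]\le\frac{\Phi(d+L;K,\bar r)+R_{\max}\left(\frac{T}{2\sigma}+2\sigma\sqrt T\right)}{L}.\tag{3}$$

*Proof.* See the appendix.

For intuition, suppose that a noun costs $p<1$ and pays 1 in a fork. With a fixed threshold, an arbitrageur who can just keep the fork within reach buys, because all her successors will. Each additional period therefore lowers by one the holdings from which a fork follows. Under the lottery, bad draws may discourage her successors. Arbitrageurs near this frontier then stay out, which discourages earlier ones. The frontier now moves by only about $1-p$ per period, which is the whale's margin on a noun. If $1-p<\kappa$, it cannot keep pace with the threshold.

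Combining the two propositions gives our main result.

**Theorem 1.** *(Negligible Amendments): Consider a sequence of DAOs with $N\to\infty$, $T=O(N)$ and $0<R_{\min}\le R_t\le R_{\max}$, where the bounds do not depend on $N$. Let $\underline r$ and $\bar r$ be exogenous supermartingales with $0\le\underline r_t\le R_t\le\bar r_t\le R_{\max}$ at every history.*

*(i) If $\Phi(0;K,\bar r)=o(N)$, then some negligible instance of Mechanism 1 makes the fork probability tend to zero, uniformly over equilibria.*

*(ii) If $\Phi(\lfloor\varepsilon N\rfloor;K,\bar r)=o(N)$ for some $\varepsilon>0$, then this instance can be chosen so that, with probability $1-\exp(-\Omega(\sqrt N))$, it never changes the threshold.*

*(iii) If some negligible amendment admits equilibria whose fork probability tends to zero, then $\Phi(0;K,\underline r)=o(N)$.*

*In particular, if $R$ is itself an exogenous supermartingale, then a negligible amendment can make the fork probability vanish if and only if $\Phi(0;K,R)=o(N)$.*

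*Proof.* See the appendix.

The supermartingale condition on $R$ says that delaying a redemption does not pay, which justifies the assumption that arbitrageurs fork as soon as they can. In case (ii), the members' protection is exactly what it was, except on an event of vanishing probability.

We now evaluate the whale's problem in the pro-rata game of [1], where bids do affect the treasury. Each auction has $n\ge2$ nouners. Their valuations are independent across nouners and periods, with a common positive density on $[0,\bar v]$. Write $\mu_1=\mathbb Ev_t$ and $\mu_2=\mathbb Ev'_t$. Fix $\kappa\in(0,1)$, $\theta>0$ and $\beta\ge\mu_1$. Let $N\to\infty$ with $S_0=\beta N$ and $T=\lfloor\theta N\rfloor$, and let arbitrageurs be patient in the sense that $\delta^N\to1$. Define
$$g(w)=\mathbb E(w-v_t)^+-\kappa w,\qquad\rho_\mu(s)=\frac{\beta+\mu s}{1+s},$$
$$J(\mu)=\max_{0\le s\le\theta}\left\{s\,g(\rho_\mu(s))-\kappa\rho_\mu(s)+\int_s^\theta g(\rho_\mu(u))^+\,du\right\}.$$

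**Proposition 3.** *(Pro-rata Redemption): In this setting:*

*(i) If $J(\mu_1)<0$, then some instance of Mechanism 1 makes the fork probability tend to zero in every equilibrium, and with probability $1-\exp(-\Omega(\sqrt N))$ it never changes the threshold.*

*(ii) If $J(\mu_2)>0$, then the fork probability tends to one in every equilibrium under every negligible amendment.*

*(iii) Let $1+\theta\ge e/(1-\kappa)$ and $\beta>\bar v$, and put*
$$\beta^\ast=\bar v\left(1+\frac{e\kappa}{(1-\kappa)^2}\right).$$
*If $\beta<\beta^\ast$, then (i) applies for all sufficiently large $n$. If $\beta>\beta^\ast$, then (ii) applies for all sufficiently large $n$.*

*(iv) If $\theta>\kappa/(1-\kappa)$ and $\beta>\bar v/(1-\kappa)$, then for large $N$ a fork is certain under the original threshold, and under any threshold that surely stays within $o(N)$ of it.*

*Proof.* See the appendix.

The interval between $\bar v/(1-\kappa)$ and $\beta^\ast$ is never empty. It runs from $1.25\bar v$ to about $1.85\bar v$ for $\kappa=0.2$, and from about $1.43\bar v$ to $2.66\bar v$ for $\kappa=0.3$. On this interval the unamended game has a guaranteed fork, called Type I in [1]. Under the conditions of (iii), a clause that is almost never triggered removes it. Part (iv) shows that the unlikely event is essential: the lottery must be able to raise the threshold substantially, even though it almost never does.

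## 5 Extensions

### 5.1 Exact Deterrence

If the DAO is willing to replace its threshold rule, it can exclude speculation exactly, at any size and without knowing demand. Suppose that the redemption value $B_t=\alpha_tS_t>0$ depends only on the prices so far. In this subsection we allow *price-based* rules, which draw $K_t$ publicly from a distribution that depends on the prices so far and on earlier draws. Such a rule is *speculation-proof* if, for every process of valuations, some equilibrium has no fork.

**Mechanism 2.** *(Discount coin):* Start the threshold at 1. After auction $t$, raise it by one with probability $(1-p_t/B_t)^+$, and then check for a fork.

**Proposition 4.** *(Exact Deterrence):*

*(i) Mechanism 2 is speculation-proof for every finite $T$. If arbitrageurs bid zero whenever no bid is strictly profitable, then no arbitrageur wins an auction in any equilibrium.*

*(ii) Take any speculation-proof price-based rule and any price path along which $\delta^tB_t$ is nonincreasing. Let $k_t<\infty$ be the expected threshold on this path, and let $k_0=1$. Then, for every $t$,*
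$$\sum_{s\le t}\delta^sB_s\,(k_s-k_{s-1})\ \ge\ \sum_{s\le t}\delta^s(B_s-p_s)^+.\tag{4}$$
*Mechanism 2 satisfies all these inequalities with equality.*

*Proof.* See the appendix.

Under Mechanism 2, a single member can exit at full value as long as no noun has sold below its redemption value. A sale at a 5% discount adds one twentieth of a noun to the expected threshold. The left side of (4) is nondecreasing in each of $k_1,\dots,k_t$ and strictly increasing in $k_t$. Hence, on such paths, no speculation-proof rule has expected thresholds that are never higher and sometimes lower.

### 5.2 Infinite Horizon

Proposition 2 does not depend on there being a last auction.

**Corollary 1.** *(Infinite Horizon): Suppose that the auctions never end, $\delta<1$, $R_t\le R_{\max}\delta^t$, and $K_t$ is nondecreasing. Let $\bar r$ be as in Proposition 2. Run Mechanism 1 for $T$ periods and keep $Z_t=Z_T$ afterwards. Then (3) holds in every equilibrium with $R_{\max}\delta^T/(1-\delta)$ added to the numerator, where $\Phi$ refers to the whale's $T$-period problem.*

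*Proof.* See the appendix.

For example, with $\delta=1-1/N$, $T=\lceil N\ln N\rceil$ and $\sigma=\lceil N^{1/4}\rceil$, all terms in the numerator other than $\Phi$ are $o(N)$.

## 6 Conclusion

Small speculators need one another to reach a fork, and a DAO can exploit this dependence. With exogenous supermartingale payouts, a large DAO can deter them at negligible cost to the exit right precisely when a buyer who forfeits the threshold stake could not earn a non-negligible profit. In the pro-rata game with patient speculators, many bidders and a long enough horizon, this gives an explicit critical treasury. Below it a lottery suffices, and above it any effective bid-independent amendment must weaken the exit right appreciably.

The results have limits. They concern speculators who buy one noun each and reason through long chains of successors, and they offer no protection against a single large buyer or a cartel. With few bidders, a gap remains between the two conditions of Proposition 3, because speculators then move the prices that fund the treasury. We leave this gap open.

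## Appendix: Proofs

Throughout, $\mathbf 1_b$ abbreviates $\mathbf 1\{v_t<b\}$.

### A.1 Proof of Lemma 1

Monotonicity of $\Gamma_t$ is immediate. Suppose that $b$ is optimal for $X$, that $b'$ is optimal for $X'$, and that $b>b'$. Then
$$0\le\mathbb E_{t-1}[(X-c_t)(\mathbf 1_b-\mathbf 1_{b'})]\le\mathbb E_{t-1}[(X'-c_t)(\mathbf 1_b-\mathbf 1_{b'})]\le0,$$
so both bids are optimal for both values. This is impossible if $b'$ is the largest optimal bid for $X'$, which proves (i). In (ii), it forces $b'$ and $b$ to have the same winning probability, so they win on the same event almost surely. The case $b'\ge b$ of (ii) is trivial. ∎

### A.2 Proof of Lemma 2

(i) Let $C_t$ be the value after the redemption at $t$, with $C_T=0$ and $\Phi_0=C_0$. The Bellman equations are
$$\begin{aligned}\Phi_t(h)&=r_t(h-K_t+1)^++C_t(\min\{h,K_t-1\}),\\ C_{t-1}(h)&=\max_b\mathbb E_{t-1}[\Phi_t(h+\mathbf 1_b)-c_t\mathbf 1_b]=\mathbb E_{t-1}\Phi_t(h)+\Gamma_t(U_t(h+1)).\end{aligned}\tag{5}$$
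Taking differences in $h$ gives the claim.

(ii) Let $x_s\in\{0,1\}$ indicate a purchase at $s$. The number of nouns redeemed by date $t$ is
$$Y_t=\max_{1\le s\le t}\,(a+x_1+\dots+x_s-K_s+1)^+,\qquad Y_0=0.\tag{6}$$
Put $r_{T+1}=0$ and $\lambda_t=r_t-\mathbb E_tr_{t+1}\ge0$. For any integrable adapted process $Q$ with $Q_0=0$, summation by parts gives
$$\mathbb E\sum_tr_t(Q_t-Q_{t-1})=\mathbb E\sum_t\lambda_tQ_t.\tag{7}$$
Fix the bids as functions of past shocks. Expected revenue is $\mathbb E\sum_t\lambda_tY_t$, which is nondecreasing in $a$. Replacing $K$ by $K'$ changes $Y_t$ by at most $\Delta_t=\max_{s\le t}|K'_s-K_s|$. Since $\Delta$ is nondecreasing, (7) gives $\mathbb E\sum_t\lambda_t\Delta_t\le R_{\max}\mathbb E\Delta_T$. Costs are unchanged, so maximizing over bids proves both statements. ∎

### A.3 Proof of Proposition 1

We show $W_t\ge U_t(A_t)$ by backward induction. If $A_t\ge K_t$, then $W_t=R_t\ge r_t=U_t(A_t)$. If $A_T<K_T$, both sides are zero at $T$.

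Now take a history with $A_{t-1}=h<K_{t-1}$. Let $X$ be the value of $W_t$ after a win. By induction $X\ge U_t(h+1)$, and after a loss $W_t\ge U_t(h)$ whatever the price. For any bid $b$ that is optimal for $X$, the expectation of $W_t$ is therefore at least
$$\begin{aligned}\mathbb E_{t-1}[X\mathbf 1_b+U_t(h)(1-\mathbf 1_b)]&=\Gamma_t(X)+\mathbb E_{t-1}U_t(h)-\mathbb E_{t-1}[(U_t(h)-c_t)\mathbf 1_b]\\&\ge\Gamma_t(U_t(h+1))+\mathbb E_{t-1}U_t(h)-\Gamma_t(U_t(h)).\end{aligned}$$
By (1), the last expression is $U_{t-1}(h)$. Averaging over the arbitrageur's bids completes the induction.

Next, run the game and the whale's strategy on the same shocks until a fork or a redemption occurs. We claim that the arbitrageurs always hold at least as many nouns as the whale. If they hold strictly more before an auction, they hold at least as many after it. If both hold $h$, then $X\ge U_t(h+1)$, and by Lemma 1(ii) the arbitrageur almost surely wins whenever the whale does. This proves the claim, so a fork occurs by the time the whale reaches the threshold.

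Finally, the whale's profit is at most $R_{\max}T$, and it is at most zero if he never redeems. Hence $\Phi(0;K,r)\le R_{\max}T\Pr[\text{fork}]$. ∎

### A.4 Proof of Proposition 2

*Step 1: an auxiliary value function.* We define $V_t(x)$ for $x\in\mathbb Z$ as a function of the original shocks. Let $V_T(x)=\bar r_T\mathbf 1\{x\ge K_T\}$. Given $V_t$, put
$$\hat V_t(x)=\frac1{2\sigma+1}\sum_{|j|\le\sigma}V_t(x+j).$$
Let $I_t(x)$ indicate that the largest bid optimal for $\hat V_t(x)$ wins. Set $V_{t-1}(x)=\bar r_{t-1}$ if $x\ge K_{t-1}$, and otherwise
$$V_{t-1}(x)=\mathbb E_{t-1}\Big[\hat V_t(x)+I_t(x+1)\big(\hat V_t(x+1)-\hat V_t(x)\big)\Big].\tag{8}$$

If $V_t$ is nondecreasing, then (8) lies between $\mathbb E_{t-1}\hat V_t(x)$ and $\mathbb E_{t-1}\hat V_t(x+1)$. Since $\bar r$ is a supermartingale, induction shows that every $V_t$ is nonnegative and nondecreasing, and that $V_t\le\bar r_t$ for $t\ge1$. Since $K\ge1$, we also have $V_t(x)=0$ for $x<-(\sigma+1)T$. By Lemma 1(i), $I_t(x)$ is nondecreasing in $x$. Finally,
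$$0\le\hat V_t(x+1)-\hat V_t(x)=\frac{V_t(x+\sigma+1)-V_t(x-\sigma)}{2\sigma+1}\le\eta:=\frac{R_{\max}}{2\sigma+1}.\tag{9}$$

*Step 2: $W_t\le V_t(A_t-Z_t+d)$ at every history of every equilibrium.* Write $x=A_t-Z_t+d$. If $x\ge K_t$, the claim is $W_t\le\bar r_t$, which follows from optional stopping. If $x<K_t$, then $A_t<K_t+Z_t-d\le K'_t$, so there is no fork at $t$. This settles $t=T$.

For the induction step, take a history at $t-1$ with $x<K_{t-1}$. By induction, the average of $W_t$ over $\zeta_t$ is at most $\hat V_t(x+1)$ after a win and at most $\hat V_t(x)$ after a loss. By Lemma 1(i), every optimal bid $b$ satisfies $\mathbf 1_b\le I_t(x+1)$. Since $\hat V_t$ is nondecreasing, $W_{t-1}$ is at most the expression in (8).

*Step 3: the partial sums of $V_t$ almost solve the whale's problem.* For $y<K_{t-1}$, equation (8) can be rewritten as
$$V_{t-1}(y)=\mathbb E_{t-1}\hat V_t(y)+\Gamma_t(\hat V_t(y+1))-\Gamma_t(\hat V_t(y))+D_t(y),\tag{10}$$
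where
$$D_t(y)=\mathbb E_{t-1}\big[(c_t-\hat V_t(y))(I_t(y+1)-I_t(y))\big].$$
Optimality of the bid behind $I_t(y+1)$ gives
$$\mathbb E_{t-1}\big[(\hat V_t(y+1)-c_t)(I_t(y+1)-I_t(y))\big]\ge0.$$
Adding this nonnegative term to $D_t(y)$ and using (9), we obtain
$$D_t(y)\le\eta\,\mathbb E_{t-1}[I_t(y+1)-I_t(y)].$$
These bounds telescope, so $\sum_{y\le x}D_t(y)\le\eta$ for every $x$.

Let $\Psi_t(x)=\sum_{y\le x}V_t(y)$. Sum (10) over $y\le x$ and use $\Gamma_t(0)=0$. With expectations that also average over $\zeta_t$, we get for $x<K_{t-1}$
$$\begin{aligned}\Psi_{t-1}(x)&\le\mathbb E_{t-1}\Psi_t(x-\zeta_t)+\Gamma_t(\hat V_t(x+1))+\eta\\&=\max_b\mathbb E_{t-1}\big[\Psi_t(x+\mathbf 1_b-\zeta_t)-c_t\mathbf 1_b\big]+\eta.\end{aligned}$$
For $x\ge K_t$ we have $\Psi_t(x)=\bar r_t(x-K_t+1)+\Psi_t(K_t-1)$, and $\Psi_T(x)=0$ for $x<K_T$.

Apart from the term $\eta$, the right sides are those of the Bellman equations (5) for thresholds $K+Z$, written in the variable $x=h-Z_t$. Backward induction gives
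$$\Psi_0(x)\le\Phi(x;K+Z,\bar r)+T\eta.$$

*Step 4: conclusion.* Doob's inequality gives $\mathbb E\max_t|Z_t|\le2\sigma\sqrt T$. Observing the independent draws does not change $\Phi(x;K,\bar r)$. Hence Lemma 2(ii) yields
$$\Psi_0(x)\le\Phi(x;K,\bar r)+R_{\max}\Big(\frac T{2\sigma}+2\sigma\sqrt T\Big).$$
By Step 2 and because $V_0$ is nonnegative and nondecreasing, $LW_0\le LV_0(d)\le\Psi_0(d+L)$. This proves (3). ∎

### A.5 Proof of Theorem 1

Take $\sigma=\lceil N^{1/4}\rceil$. By (3),
$$R_{\min}\Pr[\text{fork}]\le\frac{\Phi(d+L;K,\bar r)+O(N^{3/4})}{L}.$$

(i) Put $M=\Phi(0;K,\bar r)+N^{3/4}=o(N)$, and choose $L=\lceil\sqrt{MN}\rceil$ and $d=-L$. The bound is $O(\sqrt{M/N})$, which tends to zero. The threshold changes by at most $L+\max_t|Z_t|$, which is $o(N)$ in probability.

(ii) Choose $d=L=\lfloor\varepsilon N/2\rfloor$. The bound tends to zero because $\Phi$ is nondecreasing in the endowment, and (2) equals $\exp(-\Omega(\sqrt N))$.

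(iii) Proposition 1, applied to the amended game, gives $\Phi(0;K',(1-\gamma)\underline r)=o(N)$. Removing the tax adds at most $R_{\max}T\,\mathbb E\max_t\gamma_t=o(N)$ to this value. Capping $K$ and $K'$ at $T+1$ does not affect a whale who starts with nothing, and after capping $\mathbb E\max_t|K'_t-K_t|=o(N)$. The added draws affect neither the supermartingale property of $\underline r$ nor $\Phi(0;K,\underline r)$. Lemma 2(ii) now gives $\Phi(0;K,\underline r)=o(N)$. ∎

### A.6 Proof of Proposition 3

For random quantities, $o(N)$ refers to the expected absolute value.

*An idealized problem.* Fix $\mu\in\{\mu_1,\mu_2\}$. Let $\rho_t=\rho_\mu(t/N)$ for $t\le T$, and let $\rho_{T+1}=0$. This sequence is nonincreasing and bounded by $\beta$. For purchases $x\in\{0,1\}^T$ and $Y$ as in (6), define
$$\Pi(a,x)=\sum_t(\rho_t-\rho_{t+1})Y_t-\sum_tv_tx_t,\qquad H(a)=\max_x\Pi(a,x).$$
Thus $\Pi$ is the whale's realized profit with payouts $\rho_t$ and costs $v_t$, and $H$ is his best profit in hindsight.

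Write $y_t=a+x_1+\dots+x_t-K_t+1$. For a set of dates $\mathcal D\subseteq\{1,\dots,T\}$, let $w_t$ be the value of $\rho$ at the first date in $\mathcal D$ that is at least $t$, or zero if there is none. Let $\ell(t)$ be the last date in $\mathcal D$ that is at most $t$. Omitting terms for which $\ell(t)$ does not exist,
$$\sum_t(w_t-w_{t+1})y_t=\sum_t(\rho_t-\rho_{t+1})y_{\ell(t)}\le\sum_t(\rho_t-\rho_{t+1})Y_t.$$
Equality holds when $\mathcal D$ is the set of redemption dates. Since $|K_t-1-\kappa(N+t)|\le1$, summation by parts gives, up to an error of at most $\beta$,
$$\Pi(a,x)=\max_{\mathcal D}\Big\{w_1(a-\kappa N)+\sum_t\big[(w_t-v_t)x_t-\kappa w_t\big]\Big\}.\tag{11}$$

Maximizing over $x$ replaces $(w_t-v_t)x_t$ by $(w_t-v_t)^+$. The sum of these terms is within $o(N)$ of its mean, uniformly over nonincreasing $w\in[0,\beta]^T$. To see this, round $w$ down to a grid of mesh $\epsilon$. The sum and its mean each change by at most $\epsilon T$, and there are at most $(T+1)^{1+\beta/\epsilon}$ rounded sequences. Apply Hoeffding's inequality and a union bound, and then let $\epsilon\to0$. Hence
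$$H(a)=\max_{\mathcal D}\Big\{w_1(a-\kappa N)+\sum_tg(w_t)\Big\}+o(N).\tag{12}$$

The empty set contributes zero. If $\mathcal D$ has first date $t_0$, then $w_t=\rho_{t_0}$ for $t\le t_0$, and $0\le w_t\le\rho_t$ afterwards. Since $g$ is convex with $g(0)=0$, we have $g(w_t)\le g(\rho_t)^+$ for $t>t_0$. For the same reason, the dates with $g(\rho_t)>0$ form an initial segment. So equality holds for $\mathcal D=\{t_0\}\cup\{t>t_0:g(\rho_t)>0\}$. Passing to Riemann sums gives
$$H(0)=NJ(\mu)^++o(N),\qquad H(a)\le(NJ(\mu)+\beta a)^++o(N)\quad(a\ge0).\tag{13}$$
Moreover, take the deterministic set $\mathcal D$ that maximizes (12) for $a=0$. By (11), bidding $w_t$ in period $t$ achieves $\mathbb E\,\Pi(0,x)\ge NJ(\mu)^+-o(N)$ without hindsight.

*Part (i).* Take $\mu=\mu_1$ and define
$$\xi=\frac1N\max_{t\le T}\Big|\sum_{s\le t}(v_s-\mu_1)\Big|,\qquad\bar r_t=\rho_t+\mathbb E_t\xi.$$
Then $\bar r$ is an exogenous supermartingale bounded by $\beta+\theta\bar v$. It dominates $R$ because $p_s\le v_s$. By Doob's inequality, $\mathbb E\max_t\mathbb E_t\xi=O(N^{-1/2})$. Since also $\delta^T\to1$, we have $\Phi(a;K,\bar r)\le\mathbb EH(a)+o(N)$ for $0\le a=O(N)$. By (13), this is $o(N)$ for $a=\lfloor\varepsilon N\rfloor$ with $\varepsilon=-J(\mu_1)/\beta$. Finally, $R_t\ge\delta^T\beta/(1+\theta)$, so Theorem 1(ii) applies.

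*Part (ii).* Take $\mu=\mu_2$. Apply Proposition 1 to the amended game with
$$r_t=(1-\gamma_t)\,\delta^t\,\frac{S_0+\sum_{s\le t}v'_s}{N+t}.$$
For every $x$, this whale's realized profit differs from $\Pi(0,x)$ by at most
$$T\max_t|r_t-\rho_t|+\beta\min\Big\{T,\max_t|K'_t-K_t|\Big\}+(1-\delta^T)\bar vT=o(N).$$
His optimal expected profit is therefore at least $NJ(\mu_2)-o(N)$. By (13), his realized profit is at most $NJ(\mu_2)+o(N)$, and it is at most zero unless he redeems. So he redeems with probability tending to one, and Proposition 1 gives the claim.

*Part (iii).* Normalize $\bar v=1$ and put $z=\beta-1>0$. As $n\to\infty$, both $\mu_1$ and $\mu_2$ tend to 1, and $g(w)\to(w-1)^+-\kappa w$ uniformly. With $m=1+s$, the limits of $\rho_\mu(s)$ and $g(\rho_\mu(s))$ are $1+z/m$ and $(1-\kappa)z/m-\kappa$. The latter decreases in $m$, so integrating its positive part amounts to choosing the best upper limit $m'$. Hence $J(\mu_1)$ and $J(\mu_2)$ both converge to
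$$J_\infty=\max_{1\le m\le m'\le1+\theta}\Big\{(1-\kappa)z\Big(1+\ln\frac{m'}m\Big)-\frac zm-\kappa m'\Big\}.$$
Over all $m>0$, the expression in braces is largest at $m=1/(1-\kappa)$. With $u=(1-\kappa)m'$, its value there is
$$(1-\kappa)z\ln u-\frac{\kappa u}{1-\kappa}\ \le\ u\left(\frac{(1-\kappa)z}e-\frac\kappa{1-\kappa}\right),$$
with equality at $u=e$. Thus $J_\infty<0$ if $z<e\kappa/(1-\kappa)^2$. If $z>e\kappa/(1-\kappa)^2$, the feasible choice $m=1/(1-\kappa)$, $m'=e/(1-\kappa)$ gives $J_\infty>0$.

*Part (iv).* If arbitrageurs win every auction, a fork surely occurs by a date $t_1=\kappa N/(1-\kappa)+o(N)$. For large $N$ we have $t_1\le T$, and the payout is at least $\delta^{t_1}S_0/(N+t_1)>\bar v$. Apply backward induction along the histories in which arbitrageurs have won all earlier auctions. Each arbitrageur strictly gains from winning at any price up to $\bar v$, so she wins almost surely. ∎

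### A.7 Proof of Proposition 4

(i) Suppose that no fork has occurred before $t$ and that all later arbitrageurs bid zero. The threshold never falls, so the current arbitrageur is paid only if a fork occurs at $t$. This requires that the threshold not rise. If she wins at price $p_t$, her expected redemption is therefore at most $B_t\min\{1,p_t/B_t\}\le p_t$. So bidding zero is optimal and no bid is strictly profitable. Both statements follow by backward induction.

(ii) Let $v_s=v'_s=p_s$ be deterministic. Prices then do not depend on bids, so $K$ is exogenous and $R_s=\delta^sB_s$ is deterministic. Some equilibrium has no fork, so Proposition 1 gives $\Phi(0;K,R)\le0$.

Let the whale buy at exactly those dates $s\le t$ with $p_s<B_s$. By (6), $Y_s\ge x_1+\dots+x_s-K_s+1$. Since $R$ is nonincreasing, his revenue is at least
$$\sum_{s<t}(R_s-R_{s+1})Y_s+R_tY_t\ \ge\ \sum_{s\le t}R_s\,(x_s-K_s+K_{s-1}),$$
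where we set $K_0=1$. Subtracting his costs and taking expectations gives (4). Under Mechanism 2 we have $B_s(k_s-k_{s-1})=(B_s-p_s)^+$ for every $s$. ∎

### A.8 Proof of Corollary 1

Consider a history at $T$ with $x=A_T-Z_T+d<K_T$. Later thresholds are at least $K'_T$, so a fork needs at least $K'_T-A_T\ge K_T-x$ further auctions. Together with optional stopping, this gives
$$W_T\le\min\{\bar r_T,\ R_{\max}\delta^{T+K_T-x}\}.$$
In the proof of Proposition 2, use this bound as $V_T(x)$ for $x<K_T$. The function $V_T$ is still nondecreasing and bounded by $\bar r_T$. Each $V_t(x)$ now decays geometrically as $x\to-\infty$, so the sums in Step 3 converge and telescope as before. The only other change is that $\Psi_T$ increases by at most $R_{\max}\delta^T/(1-\delta)$, and this amount carries over to the bound on $\Psi_0$. ∎
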